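# Linear Transformers Need Depth to be Minimax Optimal at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network followed by one linear attention layer is known to attain the minimax rate of nonparametric regression in context when the noise level is fixed. We ask how many layers are needed to remain optimal as the noise level $\sigma$ decreases. For task classes with approximation exponent $s$, we prove that the worst-case risk of the best $L$-layer model is of order

$$(\sigma^2/n)^{\theta}+n^{-(\theta+\theta^2+\cdots+\theta^{D})},\qquad \theta=\frac{2s}{2s+1},\quad D=\frac{3^L-1}{2}.$$

The lower bound allows any width, any token embedding and unlimited pretraining. Thus one layer gains nothing from cleaner labels, and the optimal noiseless rate takes $\log_3\log\log n+O(1)$ layers. In the Besov space $B^\alpha_{p,q}([0,1]^d)$ with $p\ge2$, a constant depth is optimal at every noise level. We determine this depth exactly for $\alpha<d/2$: it is necessary and sufficient that $D$ exceed the dimension of the space of polynomials of degree less than $\alpha$. For larger $\alpha$ we determine it to within one layer.

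## 1 Introduction

A pretrained transformer can solve a new regression problem from examples placed in its prompt. Kim, Nakamaki and Suzuki (2024) gave a statistical account of this in-context learning (ICL). Their model applies a deep neural network (DNN) to each token and then one linear attention layer. With enough pretraining tasks, it attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ over a Besov ball up to a logarithm.

One layer suffices because the inverse of the *population* covariance of the features can be stored in the attention matrix. The *empirical* covariance of the prompt is never inverted. The mismatch between the two acts as extra noise, as large as the regression function itself, which is harmless when the label noise is of constant order. But prompts are often nearly clean, and the standard experiments of Garg et al. (2022) mostly use exact labels. As $\sigma\to0$, the minimax risk falls to $n^{-2\alpha/d}$. This leads to our question:

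> Is the transformer minimax optimal in the noise level as well as in the context length? If not, how many attention layers does it need?

**Our contributions.** We keep the architecture of Kim et al. and allow $L$ multi-head linear attention layers. Such a model combines at most $D_L=(3^L-1)/2$ examples at a time, and we determine the statistical cost of this restriction.

- In a general basis expansion setting, we find the **sharp risk at every fixed depth and every noise level**. The noiseless exponent is $\theta+\cdots+\theta^{D_L}$. The first term of this series is the classical nonparametric exponent, and its infinite sum is the optimal recovery exponent $2s$. The new part is the lower bound.
- In the Besov space, **constant depth attains the minimax risk for all $\sigma\in[0,1]$**, with no logarithmic loss. The same holds for the empirical risk minimizer given polynomially many tasks.
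- We identify the **critical depth**. Let $m$ be the dimension of the polynomials of degree less than $\alpha$. If $D_L\le m$, every model loses a power of $n$ on clean prompts. If $\alpha<d/2$, then $D_L\ge m+1$ suffices.

Section 2 defines the model. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds. Proofs are in the appendix.

### 1.1 Other Related Works

**Nonparametric ICL.** Ching et al. (2026) attain the Hölder minimax rate with logarithmically many parameters. Anato, Sakai and Imaizumi (2026) treat Besov spaces with $p<2$ using softmax attention. Like Kim et al., both hold the noise level fixed, and their rates do not improve as $\sigma\to0$.

**Depth in linear attention.** Stacked layers can run preconditioned gradient descent (Ahn et al., 2023) and faster iterations (Vladymyrov et al., 2024). The tripling of polynomial degree with each layer is well known. It is used for lower bounds by Gatmiry et al. (2024) and for exact representation in arXiv:2612.06913. Bordelon, Letey and Pehlevan (2025) compute proportional asymptotics for a reduced model of linear regression, and find that under a fixed covariance depth helps only when the context is limited. We bound the best possible model in a nonparametric problem.

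**Optimal recovery.** DeVore et al. (2025) determine the dependence of Besov minimax rates on the noise level, and Krieg, Novak and Sonnleitner (2022) study noiseless i.i.d. samples. Our general upper bound is the multilevel method of Wasilkowski and Woźniakowski (2007), with the geometric sample allocation of Krieg (2019) and with noise added. We know of no earlier proof that its exponent is optimal among all methods of the same order. Our Besov estimator uses the determinant identity of Ermakov and Zolotukhin (1960), which also underlies volume sampling (Dereziński, Warmuth and Hsu, 2022). Its correction steps are similar in spirit to higher-order influence functions (Robins et al., 2008).

## 2 Problem Setup

### 2.1 Nonparametric Regression

Let $P$ be a distribution on $\mathcal X$, and let $\|\cdot\|$ be the $L^2(P)$ norm. A task $F$ is drawn from a distribution $\mathcal Q$ on a class $\mathcal F^\circ$. The prompt consists of a query $\tilde x$ and examples $z_i=(x_i,y_i)$, where $\tilde x,x_1,\dots,x_n$ are i.i.d. from $P$ and

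$$y_i=F(x_i)+\sigma\zeta_i .$$

The level $\sigma\in[0,1]$ may depend on $n$. The $\zeta_i$ are independent of everything else and have a fixed centered law on $[-1,1]$ with finite Fisher information, such as the density $\cos^2(\pi t/2)$. The Fisher information is used only in Proposition 5.1.

**Assumption 1** (approximation exponent). There are $s>0$, $C_0\ge1$ and nested finite-dimensional spaces $V_N\subset L^2(P)$, indexed by real $N\ge1$, whose projection kernels satisfy $K_N(x,x)\le C_0N$. Every $F\in\mathcal F^\circ$ has $\|F\|_\infty\le1$ and $\operatorname{dist}(F,V_N)^2\le C_0N^{-2s}$.

Up to normalization, this follows from Assumptions 1 and 2 of Kim et al. with their $r=1/2$. We write

$$\theta=\frac{2s}{2s+1},\qquad N_*=\min\{n,(n/\sigma^2)^{1-\theta}\},\qquad \varepsilon_*^2=(\sigma^2/n)^\theta+n^{-2s}\asymp N_*^{-2s}.$$

The quantity $\varepsilon_*^2$ is the minimax benchmark. Throughout, $n$ is sufficiently large, and constants do not depend on $n$, $\sigma$ or the number of pretraining tasks.

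### 2.2 In-Context Learning

Set $z_0=(\tilde x,0)$ and embed each token as $h_i^0=\phi(z_i)\in\mathbb R^W$. For $1\le\ell\le L$ and $0\le i\le n$, let

$$h_i^\ell=h_i^{\ell-1}+\sum_{a=1}^H\frac1n\sum_{j=1}^n\big\langle \mathbf K_{\ell a}h_j^{\ell-1},\mathbf Q_{\ell a}h_i^{\ell-1}\big\rangle\,\mathbf V_{\ell a}h_j^{\ell-1}.$$

The raw output is $\check f=\langle w,h_0^L\rangle$. The prediction $f=\operatorname{clip}(\check f)$ is its projection onto $[-1,1]$. The model of Kim et al. is a special case with $L=H=1$.

Let $\mathcal T_L$ contain all such predictors, with arbitrary $W$, $H$, weights and measurable $\phi$. Define

$$R(f)=\mathbb E\,(f-F(\tilde x))^2,\qquad \mathcal R_L=\sup_{\mathcal Q}\inf_{f\in\mathcal T_L}R(f).$$

The infimum is taken with $\mathcal Q$, $P$ and $\sigma$ known. A lower bound on $\mathcal R_L$ therefore applies to every pretraining procedure and any number of tasks.

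## 3 Risk Bounds for Deep In-Context Learning

A predictor $G$ has **order** at most $D$ if

$$G=\sum_{S\subset[n],\,|S|\le D}g_S\big(\tilde x,(z_i)_{i\in S}\big)$$

for measurable functions $g_S$. No linearity in the labels is required. A **product statistic** of order $j$ is an expression $b(\tilde x)\prod_{t=1}^j\widehat P_ta_t$, where $\widehat P_ta_t$ is the average of $a_t(z_i)$ over a block of examples and the $j$ blocks are disjoint.

**Lemma 3.1** (depth and order). *Let $D_L=(3^L-1)/2$.*

*(i) The raw output of every $L$-layer model has order at most $D_L$.*

*(ii) Let $G$ be a linear combination of $\mathsf K$ product statistics of order at most $D_L$. The average of $G$ over all orderings of the examples is the raw output of an $L$-layer model with $O_L(\mathsf K)$ coordinates, heads, and nonzero attention and readout weights.*

Neither averaging over orderings nor clipping increases the risk. So it suffices to construct estimators of low order.

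**Theorem 3.2.** *Under Assumption 1, for every $L$ there is $f\in\mathcal T_L$ such that, for all task distributions,*

$$R(f)\lesssim(\sigma^2/n)^\theta+n^{-\gamma_L},\qquad \gamma_L:=\theta+\theta^2+\cdots+\theta^{D_L}=2s(1-\theta^{D_L}).$$

*The constant depends only on $s$ and $C_0$.*

The estimator repeatedly fits the current residual in a larger space. The covariance mismatch at each step is proportional to that residual, so the next step can afford a finer resolution. For $s=1$, the exponents at depths $1,2,3$ are about $0.67$, $1.60$ and $1.99$, while the optimum is $2$.

## 4 Minimax Optimality at Constant Depth

### 4.1 Besov Space

**Assumption 2.** $\mathcal X=[0,1]^d$, the density of $P$ is bounded above and away from zero, and

$$\mathcal F^\circ=\{F:\|F\|_{B^\alpha_{p,q}}\le1,\ \|F\|_\infty\le1\},\qquad \alpha>0,\quad 2\le p\le\infty,\quad 0<q\le\infty.$$

If $\alpha$ is an integer, then $q\le2$.

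Put

$$s=\alpha/d,\qquad k=\lceil\alpha\rceil-1,\qquad m=\binom{k+d}{d}.$$

Let $\Pi_l$ be the $L^2(P)$ projection onto functions that are polynomials of total degree at most $k$ on each dyadic cube of side $2^{-l}$. Whitney's inequality bounds $\|F-\Pi_lF\|$ by a constant times the $L^2$ modulus of smoothness of order $k+1$ at scale $2^{-l}$ (DeVore and Popov, 1988). Hence

$$\|F-\Pi_lF\|\lesssim2^{-l\alpha}\qquad(F\in\mathcal F^\circ).\tag{1}$$

For integer $\alpha$, this uses $B^\alpha_{p,q}\subset W_2^\alpha$. In particular, Assumption 1 holds.

### 4.2 Estimation Error Analysis

Fix $L$ and a sufficiently large constant $C$. Let $\mathcal T_{L,N}\subset\mathcal T_L$ consist of the models in which:

- $\phi$ is a ReLU network of depth at most $C\log n$;
- all widths, the number of heads and the number of nonzero parameters are at most $N(\log n)^C$;
- all parameters are bounded by $n^C$.

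Let $\widehat f$ minimize over $\mathcal T_{L,N}$ the squared error in predicting the query label on $T$ independent pretraining prompts.

**Theorem 4.1** (optimality at every noise level). *Under Assumption 2, suppose that*

$$D_L\ge m+\lfloor2\alpha/d\rfloor+1.$$

*Then $\mathcal R_L\lesssim\varepsilon_*^2$. Moreover, for every task distribution and $N_*\le N\le n$,*

$$\mathbb E\,R(\widehat f)\lesssim\Big(\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}d}+\frac{N\operatorname{polylog}(n)}T.$$

With $N=n$, the model class does not depend on $\sigma$.

The improvement over Theorem 3.2 comes from locality. On a small cube, all coarser components of $F$ together form a single polynomial. A determinant built from $m+1$ examples cancels this polynomial exactly, without estimating it. For $\alpha<1$, the determinant is just the difference of two nearby labels. When $\alpha\ge d/2$, a further $\lfloor2\alpha/d\rfloor$ corrections remove the remaining fluctuations at coarse scales.

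## 5 Lower Bounds

We first record the benchmark, which follows from a standard argument.

**Proposition 5.1.** *For the class of Assumption 2, some task distribution forces $R(f)\gtrsim\varepsilon_*^2$ for every predictor $f$. The task distribution of Theorem 5.2 has the same property.*

The next result shows that Theorem 3.2 cannot be improved.

**Theorem 5.2** (sharp rate at every depth). *For every $s>0$, there are a class satisfying Assumption 1 and a single task distribution with the following property. For all $n$, $\sigma$ and $D\ge1$, every predictor $G$ of order at most $D$ satisfies*

$$R(\operatorname{clip}G)\ge c\,(\sigma^2/n)^\theta+e^{-CD^3}\,n^{-(\theta+\cdots+\theta^D)},$$

*where $c,C>0$ do not depend on $D$. Consequently, for each fixed $L$,*

$$\mathcal R_L\asymp(\sigma^2/n)^\theta+n^{-\gamma_L}.$$

The bound concerns only the order. It therefore also covers positional encodings, attention masks, and $D$ steps of least-squares gradient descent with any fixed features and preconditioners.

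**Corollary 5.3.** *For this class, with $\sigma=0$ and any fixed $a>0$, the least depth at which $\mathcal R_L\le n^{-2s}(\log n)^a$ is $\log_3\log\log n+O(1)$.*

The same method applies in the Besov space.

**Theorem 5.4.** *Under Assumption 2, the following hold uniformly in $\sigma\in[0,1]$.*

*(i) One layer does not benefit from low noise: $\mathcal R_1\asymp n^{-2\alpha/(2\alpha+d)}$.*

*(ii) If $D_L\le m$, then $\mathcal R_L\gtrsim n^{-2\alpha/d+\eta}$ for some $\eta=\eta(\alpha,d)>0$.*

*(iii) If $\alpha>1$ and $d\ge3D_L$, then $\mathcal R_L\gtrsim n^{-\gamma_L-2D_L/d}$.*

Part (i) answers the first half of our question in the negative. Part (iii) shows that $\gamma_L$ is also the limiting noiseless exponent for Besov spaces as $d\to\infty$ with $\alpha/d$ fixed.

**Corollary 5.5** (critical depth). *Under Assumption 2, let $L^*$ be the least depth for which $\mathcal R_L\lesssim\varepsilon_*^2$ uniformly in $\sigma\in[0,1]$. Then*

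$$\lceil\log_3(2m+3)\rceil\le L^*\le\big\lceil\log_3(2m+2\lfloor2\alpha/d\rfloor+3)\big\rceil.$$

*The two sides agree if $\alpha<d/2$, and they never differ by more than one.*

For example, $L^*=2$ whenever $\alpha<1$. For $1<\alpha<2$, we get $L^*=3$ when $4\le d\le11$ and $L^*=4$ when $12\le d\le38$.

The proofs also give a statement that does not mention transformers. For $\alpha<d/2$, U-statistics of order $D$ can attain the optimal recovery rate from noiseless i.i.d. samples **if and only if** $D\ge m+1$.

**Idea of the lower bounds.** To detect a small bump, a predictor must react to the labels inside it. Suppose it reacts through a group of $j$ examples. We can often reproduce the same $j$ labels with a much coarser perturbation. Coarse components vary widely between tasks, so this reaction has large variance unless larger groups cancel it. At order $D$, no larger group is available. In the Besov space, the argument works as long as a polynomial can interpolate the group, which is the source of the threshold $m$.

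## 6 Conclusion

The optimality of one linear attention layer depends on label noise being large enough to hide the covariance mismatch. At lower noise, depth determines the rate. In general each unit of order adds one term of a geometric series to the exponent. In Besov spaces, exact cancellation of local polynomials reaches the optimum at a finite depth.

**Limitations.** For $\alpha\ge d/2$, Corollary 5.5 can leave two possible values of $L^*$. We have not found the exact Besov exponent for $1<L<L^*$. The lower bounds do not cover softmax attention or feedforward blocks placed after an attention layer. We analyze empirical risk minimization rather than training dynamics, and do not claim that the number of tasks in Theorem 4.1 is optimal.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Note that $D_0=0$ and $D_\ell=3D_{\ell-1}+1$.

(i) We claim that each coordinate of $h_i^\ell$ is a sum of functions of $z_i$ and at most $D_\ell$ further examples. This holds for $\ell=0$. A term of the update multiplies one such function at token $i$ by two at token $j$. It therefore involves $z_i$ and at most $3D_{\ell-1}+1$ further examples.

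(ii) Averaging over orderings turns $\prod_t\widehat P_ta_t$ into the average of $\prod_ta_t(z_{i_t})$ over distinct indices. Möbius inversion over the partitions $\mathcal B$ of $[j]$ gives

$$\sum_{i_1,\dots,i_j\text{ distinct}}\prod_ta_t(z_{i_t})=\sum_{\mathcal B}\prod_{B\in\mathcal B}\Big[(-1)^{|B|-1}(|B|-1)!\sum_{i=1}^n\prod_{t\in B}a_t(z_i)\Big].$$

So it suffices to compute expressions $b(z_i)\bar a_1\cdots\bar a_j$ with $j\le D_L$. Here a bar denotes the mean over all examples, and the new $a_t$ are products of the old ones. Include $b$, the $a_t$, the constant $1$ and enough zero coordinates in $\phi$.

We show by induction on $L$ that $j$ heads can place this expression at every token $i$. For $j=0$ there is nothing to do. Otherwise, divide $\bar a_2,\dots,\bar a_j$ into three groups of size at most $D_{L-1}$, with products $A_1,A_2,A_3$. The first $L-1$ layers compute $b(z_i)A_1$, $A_2$ and $a_1(z_i)A_3$. One more head takes these as query, key and value, and writes its output to an unused coordinate.

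Each head has three nonzero weights, all equal to $1$. The readout weights are $O_L(1)$ multiples of the coefficients of $G$. ∎

### A.2 Proof of Theorem 3.2

Let $D=\min\{D_L,\lceil\log\log n/\log(1/\theta)\rceil\}$. At the second value we have $n^{\theta^D}\le e$, so it suffices to prove the bound with exponent $2s(1-\theta^D)$.

Take disjoint blocks $I_1,\dots,I_D$ of sizes $n_j=\lfloor2^{j-D-1}n\rfloor$. For a small constant $c>0$ and $0\le j\le D$, set

$$\tilde n_j=c\,2^{j-D}n,\qquad N_j=\min\{\tilde n_j^{1-\theta^j},(\tilde n_j/\sigma^2)^{1-\theta}\}.$$

For large $n$, we have $\tilde n_0\ge1$, $n_j\ge\tilde n_j/(4c)$ and $1=N_0\le N_1\le\cdots\le N_D$. Furthermore,

$$\sigma^2N_j^{2s+1}\le\tilde n_j,\qquad N_j^{2s+1}\le4^s\,\tilde n_jN_{j-1}^{2s}.\tag{2}$$

The first inequality is immediate. If the first entry attains the minimum defining $N_{j-1}$, the second inequality follows from $(2s+1)(1-\theta^j)=1+2s(1-\theta^{j-1})$. Otherwise it follows from $N_j\le2N_{j-1}$ and $N_j\le\tilde n_j$.

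Define $\widehat F_0=0$ and

$$\widehat F_j=\widehat F_{j-1}+\frac1{n_j}\sum_{i\in I_j}\big(y_i-\widehat F_{j-1}(x_i)\big)K_{N_j}(x_i,\cdot).$$

Given the earlier blocks, the mean of $\widehat F_j$ is the projection of $F$ onto $V_{N_j}$. Since $\|K_N(x,\cdot)\|^2=K_N(x,x)$, the errors $e_j=\mathbb E\|\widehat F_j-F\|^2$ satisfy

$$e_j\le C_0N_j^{-2s}+\frac{C_0N_j}{n_j}(\sigma^2+e_{j-1}).$$

If $e_{j-1}\le2C_0N_{j-1}^{-2s}$, then (2) gives

$$e_j\le C_0N_j^{-2s}\big[1+4c(1+2C_04^s)\big]\le2C_0N_j^{-2s}$$

for small $c$. Since $e_0\le1$, induction yields $e_D\lesssim(\sigma^2/n)^\theta+n^{-2s(1-\theta^D)}$.

The kernels have finite rank, so $\widehat F_D$ is a linear combination of product statistics of order at most $D$. Lemma 3.1(ii) completes the proof. ∎

## B Proof of Theorem 4.1

Let $r^*=\lfloor2s\rfloor+1$, and let $J$ be the largest integer with $2^{Jd}\le N_*$. Put $\Pi_{-1}=0$ and $\Delta_l=\Pi_{l+1}-\Pi_l$. The estimator has $r^*$ stages. Each stage uses its own $m+1$ disjoint blocks of size $n'\asymp n$.

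### B.1 Determinantal Kernels

Fix a dyadic cube $Q$ of level $l\ge0$, and let $P_Q=P(\cdot\mid Q)$. Let $\mathbf p(x)\in\mathbb R^m$ list an $L^2(P_Q)$-orthonormal basis of the polynomials of degree at most $k$. Let $E_Q$ be the kernel of $\Delta_l$ on $L^2(P_Q)$, extended by zero outside $Q\times Q$. By rescaling and the density bounds, $\mathbf p$ and $E_Q$ are bounded on $Q$ by a constant independent of $Q$.

For a function $G$, define

$$g_Q[G](x;x_0,\dots,x_m)=\frac{E_Q(x,x_0)}{m!}\,\det\big(\mathbf p(x_1),\dots,\mathbf p(x_m)\big)\,\det\begin{pmatrix}G(x_0)&\cdots&G(x_m)\\ \mathbf p(x_0)&\cdots&\mathbf p(x_m)\end{pmatrix}\prod_{b=0}^m\frac{1_Q(x_b)}{P(Q)}.$$

Let $g_l$ be the sum of $g_Q$ over the cubes of level $l$. For $l=-1$, let $g_{-1}[G]$ be $G(x_0)$ times the kernel of $\Pi_0$ at $(x,x_0)$.

Let $\widehat P_0,\dots,\widehat P_m$ be the empirical measures of the blocks of one stage. For $S\subset\{0,\dots,m\}$, define

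$$T_{l,S}G=\int g_l[G]\,\prod_{b\in S}d(\widehat P_b-P)(x_b)\prod_{b\notin S}dP(x_b).$$

Finally, let $\widehat T_l$ be the integral of $g_l$ against $\widehat P_0\otimes\cdots\otimes\widehat P_m$, with the observed labels in place of the values $G(x_b)$.

**Lemma B.1.** *For $-1\le l<J$ and fixed $G\in L^2(P)$, we have $T_{l,\emptyset}G=\Delta_lG$ and*

$$\mathbb E\|T_{l,S}G\|^2\lesssim(2^{ld}/n)^{|S|}\,\|G-\Pi_lG\|^2.\tag{3}$$

*Moreover, $\widehat T_l=\sum_ST_{l,S}F+Z_l$, where $\mathbb E\|Z_l\|^2\lesssim\sigma^22^{ld}/n$.*

*Proof.* For $l=-1$, only $S\subset\{0\}$ contributes, and the claims reduce to the variance bound for a sample mean. Let $l\ge0$.

Expand the larger determinant along its first column. It equals $G(x_0)\det(\mathbf p(x_1),\dots,\mathbf p(x_m))$ plus a polynomial of degree at most $k$ in $x_0$. Integration against $E_Q(x,x_0)$ annihilates this polynomial. By orthonormality, the square of the smaller determinant has mean $m!$ under $P_Q^{\otimes m}$. Hence $T_{l,\emptyset}G=\Delta_lG$.

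Independence of the blocks gives, for every square-integrable $h$,

$$\mathbb E\Big(\int h\prod_{b\in S}d(\widehat P_b-P)\Big)^2\le(n')^{-|S|}\int h^2\,dP^{\otimes S}.$$

For $x\in Q$, apply this with $h$ equal to $g_Q[G](x;\cdot)$ integrated over the variables outside $S$. We have

$$|g_Q[G]|\lesssim\sum_b|G(x_b)|\prod_{b'}\frac{1_Q(x_{b'})}{P(Q)},$$

so $\int h^2\,dP^{\otimes S}\lesssim P(Q)^{-|S|}\int G^2\,dP_Q$. Integrating over $x\in Q$ and summing over $Q$ proves (3) with $\|G\|^2$ on the right. The larger determinant vanishes identically when $G$ is a polynomial of degree at most $k$ on $Q$, so we may replace $G$ by $G-\Pi_lG$.

The decomposition of $\widehat T_l$ follows from linearity in the labels and $\widehat P_b=P+(\widehat P_b-P)$. To bound $Z_l$, repeat the variance calculation on the sample space of pairs $(x,\zeta)$, with $G=\sigma\zeta$. The term $S=\emptyset$ vanishes because $\zeta$ is centered, and $2^{ld}\le n$ controls the other terms. ∎

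### B.2 Removing the Remaining Fluctuations

Set $\widehat F^{(r)}=0$ for $r\le0$. For $1\le r\le r^*$, use the blocks of stage $r$ to define

$$\widehat\Delta_l^{(r)}=\widehat T_l-\sum_{S\ne\emptyset}T_{l,S}\widehat F^{(r-|S|)},\qquad\widehat F^{(r)}=\sum_{l=-1}^{J-1}\widehat\Delta_l^{(r)}.$$

The statistic $\widehat T_l$ has order at most $m+1$, and $T_{l,S}$ raises the order by at most $|S|$. By induction, $\widehat F^{(r)}$ has order at most $m+r$. Also, $\widehat\Delta_l^{(r)}$ lies in the range of $\Delta_l$, and

$$\widehat\Delta_l^{(r)}-\Delta_lF=\sum_{S\ne\emptyset}T_{l,S}\big(F-\widehat F^{(r-|S|)}\big)+Z_l.\tag{4}$$

Choose $\lambda\in(2s,r^*)$. For $-1\le l\le J$, write

$$u_l=2^{(l-J)d}\le1,\qquad t_l^{(r)}=\mathbb E\|(I-\Pi_l)(F-\widehat F^{(r)})\|^2.$$

We claim that

$$t_l^{(r)}\lesssim\varepsilon_*^2\,u_l^{r-\lambda}\qquad\text{for }r<r^*.\tag{5}$$

For $r\le0$, this follows from (1). Let $1\le r\le r^*$, and suppose that (5) holds at all earlier stages.

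Those stages are independent of the current blocks, so (3) applies conditionally to (4). Using $2^{ld}/n\le u_l$ and $\sigma^2N_*/n\lesssim\varepsilon_*^2$, we get

$$\mathbb E\|\widehat\Delta_l^{(r)}-\Delta_lF\|^2\lesssim\sum_{j=1}^{m+1}u_l^j\,t_l^{(r-j)}+\varepsilon_*^2u_l\lesssim\varepsilon_*^2u_l^{r-\lambda}.$$

The last step uses $r-\lambda<1$. Orthogonality of the levels and (1) now give

$$t_l^{(r)}\lesssim\varepsilon_*^2\Big(1+\sum_{l'=l}^{J-1}u_{l'}^{r-\lambda}\Big).$$

If $r<r^*$, the exponent is negative, the first term of the geometric sum dominates, and (5) follows. If $r=r^*$, the exponent is positive and the sum is bounded. Taking $l=-1$ gives

$$\sup_{F\in\mathcal F^\circ}\mathbb E\|\widehat F^{(r^*)}-F\|^2\lesssim\varepsilon_*^2.$$

### B.3 Realization and Pretraining

Call $y^ex^\nu1_Q(x)$ a *local feature* if $e+|\nu|=O(1)$ and $Q$ is a dyadic cube of level at most $J$. A product of boundedly many local features is zero or a local feature.

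We claim that $\widehat F^{(r)}$ is a combination of $O(N_*J^{r-1})$ product statistics of local features, with coefficients at most $n^{O(1)}$. Each query factor has the form $x^\nu1_{Q'}(x)$ with $|\nu|\le k$.

The statistics $\widehat T_l$ contribute $O(1)$ terms per cube, hence $O(N_*)$ in total. Now apply $T_{l,S}$ to a query factor from an earlier stage. If $Q'$ has level at most $l$, the result is zero. Otherwise only one cube of level $l$ contributes, producing $O(1)$ terms. Each stage therefore multiplies the count by $O(J)$, which proves the claim.

Since $m+r^*\le D_L$, Lemma 3.1(ii) gives $\mathcal R_L\lesssim\varepsilon_*^2$. The resulting model has $N_*\operatorname{polylog}(n)$ coordinates and nonzero attention and readout weights.

To implement the features, replace each interval indicator by a trapezoid with ramps of width $n^{-C'}$. Products of bounded numbers can be approximated to accuracy $n^{-C'}$ by ReLU networks of size and depth $O(\log n)$ (Yarotsky, 2017).

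Choose $C'$ large. With probability at least $1-n^{-2s}$, none of the $n+1$ covariates lies within $n^{-C'}$ of the level-$J$ grid. On this event the output changes by at most $n^{-s}$, because it is a polynomial of bounded degree in the query features and the feature means, with total coefficient mass $n^{O(1)}$. Off this event, clipping bounds the loss. Thus $\inf_{\mathcal T_{L,N}}R\lesssim\varepsilon_*^2$.

On $\mathcal T_{L,N}$, the map from parameters to predictions has Lipschitz constant $\exp(O(\log^2n))$, uniformly over prompts. Indeed, the DNN has depth $O(\log n)$, all widths and weights are polynomially bounded, and the attention layers form a polynomial of fixed degree. Counting sparsity patterns and discretizing the nonzero parameters bounds the sup-norm metric entropy at scale $n^{-2s}$ by $N\operatorname{polylog}(n)$.

For bounded predictors and bounded noise, the least-squares oracle inequality states that

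$$\mathbb E R(\widehat f)\lesssim\inf_fR(f)+\frac{1+\mathcal V(\epsilon)}T+\epsilon,$$

where $\mathcal V(\epsilon)$ is the sup-norm metric entropy of the class (Schmidt-Hieber, 2020, Lemma 4, as adapted by Kim et al., 2024, Theorem 3.1). Taking $\epsilon=n^{-2s}$ proves the theorem. ∎

## C Proofs of the Lower Bounds

### C.1 An Interpolation Lemma

Fix a query $\tilde x$ and a predictor $G$ of order at most $D$. Consider tasks

$$F_\beta=F_0+\Psi_\beta,\qquad\Psi_\beta=\sum_{r=1}^M\beta_r\psi_r,\qquad\|F_\beta\|_\infty\le\tfrac12,$$

with $\beta$ uniform on $[-1,1]^M$. Suppose that the $\psi_r$ are divided into groups $0,\dots,D$, where group $j$ is supported in $B_j$ and

$$B_0\subset\cdots\subset B_D\subset A,\qquad P(A)=\tfrac12.$$

For coefficient vectors, $|\cdot|$ denotes the maximum norm.

Draw $x_1^+,\dots,x_n^+$ independently from $P(\cdot\mid A)$, and set $I_j=\{i:x_i^+\in B_j\}$. A **chain** $c$ is a sequence

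$$\emptyset=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_t,\qquad|S_t|\le D,\qquad S_u\setminus S_{u-1}\subset I_{|S_{u-1}|}.$$

We write $S(c)=S_t$ and call $|S_t|$ the size of $c$. Deleting the last set gives the parent $c^-$. The chains thus form a tree, whose root $\emptyset$ has $t=0$. Let $\mathcal K$ be the number of chains.

A chain of size $j$ is specified by a composition of $j$ and distinct indices $i_1,\dots,i_j$ with $i_r\in I_{r-1}$. In particular, $S(c)\subset I_{j-1}$, and

$$\mathbb E\,\#\{\text{chains of size }j\}\le4^j\prod_{r<j}nP(B_r).\tag{6}$$

We assign a shift $v_c\in[-\frac12,\frac12]^M$ to each chain. The root receives a deterministic shift $v_\emptyset$ in group $0$. For a chain of size $j\ge1$, choose a **correction** $\delta_c$ in group $j$ such that

$$\Psi_{\delta_c}(x_i^+)=\Psi_{v_{c^-}}(x_i^+)\qquad\text{for all }i\in S(c).$$

If none exists, put $|\delta_c|=\infty$. Set $v_c=v_{c^-}-\delta_c$ if $|\delta_c|\le\frac12$, and $v_c=0$ otherwise. The parent shift uses only groups below $j$, so $|v_c|\le\frac12$. In both cases:

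- $\Psi_{v_c}$ is supported in $B_j$ and vanishes at $x_i^+$ for $i\in S(c)$;
- $|v_c-v_{c^-}|\le\min\{1,|\delta_c|\}$.

Define

$$\Delta=|\Psi_{v_\emptyset}(\tilde x)|,\qquad\mathcal E=1+\sum_{c\ne\emptyset}\min\{1,|\delta_c|\}^2.$$

**Lemma C.1.** *For a universal constant $C$,*

$$\rho^2:=\mathbb E\big(\operatorname{clip}G-F_\beta(\tilde x)\big)^2\ge C^{-M-D}D^{-D}\min\Big\{\frac{\Delta^2}{\mathbb E\mathcal E},\frac{\Delta}{\sqrt{\mathbb E\mathcal K}}\Big\}.$$

*Proof.* **Step 1: reduction to the discrete cube.** Draw $x_i^-\sim P(\cdot\mid A^c)$ and uniform signs $\epsilon_i$, all independently. Taking $x_i=x_i^{\epsilon_i}$ generates the correct design. Condition on all $x_i^\pm$ and $\zeta_i$. Then $z_i$ depends on no sign other than $\epsilon_i$, so

$$H_\beta(\epsilon):=G-F_\beta(\tilde x)=\sum_{|S|\le D}\lambda_\beta(S)\prod_{i\in S}\epsilon_i.$$

Let $V_\beta=\sum_S\lambda_\beta(S)^2$. Bonami's inequality states that $\mathbb E_\epsilon H_\beta^4\le9^DV_\beta^2$ (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $H_\beta^2\ge V_\beta/2$ with probability at least $9^{-D}/4$.

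Since $|F_\beta|\le\frac12$, the clipped loss is at least $\frac14\min\{H_\beta^2,1\}$. Therefore

$$e^2:=\mathbb E_\beta\min\{V_\beta,1\}\quad\text{satisfies}\quad\mathbb Ee^2\le32\cdot9^D\rho^2.\tag{7}$$

Call $\beta$ *good* if $V_\beta\le1$, and *bad* otherwise. Put $\bar\lambda_\beta=\lambda_\beta1\{\beta\text{ good}\}$ and $a_S^2=\mathbb E_\beta\bar\lambda_\beta(S)^2$. Then

$$\sum_Sa_S^2+\Pr(\beta\text{ bad})=e^2.$$

**Step 2: small shifts have small effects.** Let $\varrho(\beta)=\prod_r2\cos^2(\pi\beta_r)$ on $[-\frac12,\frac12]^M$, extended by zero. For $|v|\le\frac12$, set

$$\mu_S(v)=\int\big(\bar\lambda_{\beta+v}(S)-\bar\lambda_\beta(S)\big)\varrho(\beta)\,d\beta.$$

The density $\varrho$ and its Lipschitz constant are at most $C^M$. Moving the shift onto $\varrho$ gives

$$\mu_S(0)=0,\qquad|\mu_S(v)-\mu_S(v')|\le C^Ma_S|v-v'|.\tag{8}$$

**Step 3: an identity between orders.** Fix a chain $c$. Write $S=S(c)$, $v=v_c$ and $I=I_{|S|}\setminus S$. The function $\Psi_v$ vanishes at every $x_i^-$, and at every $x_i^+$ with $i\notin I$.

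If $\epsilon_i=-1$ for all $i\in I$, the prompts under $\beta$ and $\beta+v$ are therefore identical. On this subcube, $H_{\beta+v}-H_\beta$ is the constant $-\Psi_v(\tilde x)$. Comparing the coefficients of $\prod_{i\in S}\epsilon_i$ yields

$$\sum_{U\subset I}(-1)^{|U|}\big(\lambda_{\beta+v}-\lambda_\beta\big)(S\cup U)=-\Psi_v(\tilde x)\,1\{S=\emptyset\}.$$

Integrate against $\varrho$ over the event that both $\beta$ and $\beta+v$ are good. This event has $\varrho$-probability $\omega\ge1-C^Me^2$. By Cauchy–Schwarz, the integral of the term indexed by $U$ differs from $(-1)^{|U|}\mu_{S\cup U}(v)$ by at most $C^Me\,a_{S\cup U}$. Hence

$$\Big|\sum_{U\subset I}(-1)^{|U|}\mu_{S\cup U}(v)+\omega\,\Psi_v(\tilde x)1\{S=\emptyset\}\Big|\le C^Me\sum_{U\subset I}a_{S\cup U}.\tag{9}$$

Terms with $|S\cup U|>D$ vanish. The remaining terms with $U\ne\emptyset$ correspond exactly to the children of $c$.

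**Step 4: summing over the tree.** Put $b_c=|\mu_{S(c)}(v_{c^-})|$ for $c\ne\emptyset$. At the root, put $b_\emptyset=\omega\Delta$ and $v_{\emptyset^-}=0$. Inequalities (8) and (9) give, for every chain,

$$b_c\le\sum_{c'\text{ child of }c}\big(b_{c'}+C^Me\,a_{S(c')}\big)+C^Ma_{S(c)}\big(|v_c-v_{c^-}|+e\big).$$

Summing over $c$ cancels all the $b_c$ except the one at the root:

$$\omega\Delta\le C^M\sum_ca_{S(c)}\big(|v_c-v_{c^-}|+2e\big).$$

At most $D^D$ chains end in any given set, so $\sum_ca_{S(c)}^2\le D^De^2$. Cauchy–Schwarz and $\Delta\le1$ now imply, with a larger $C$,

$$\Delta\le C^MD^{D/2}\big(e\sqrt{\mathcal E}+e^2\sqrt{\mathcal K}\big).$$

By Markov's inequality, with positive probability each of $e^2$, $\mathcal E$ and $\mathcal K$ is at most four times its mean. Evaluating the last display on this event and using (7) proves the lemma. ∎

In each application, the task distribution has independent uniform coefficients. We fix the query, select finitely many coefficients whose supports contain it, and condition on all the others.

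### C.2 Proof of Theorem 5.2

**The tasks.** Let $x=(u,t_0,t_1,\dots)$ have independent coordinates, with $u$ uniform on $[0,1)$ and each $t_l$ uniform on $[-1,1]$. Let $Q_l(u)$ be the dyadic interval of length $2^{-l}$ containing $u$. Set

$$F(x)=c_s\sum_{l\ge0}2^{-ls}\beta_{l,Q_l(u)}\,t_l,\qquad c_s=\frac{1-2^{-s}}2,$$

where the $\beta_{l,Q}$ are independent and uniform on $[-1,1]$. Then $\|F\|_\infty\le\frac12$.

The functions $\sqrt3\,2^{l/2}t_l1_Q(u)$ are orthonormal. Taking $V_N$ to be the span of those with $2^l\le N$ verifies Assumption 1 with $C_0=6$.

**The scales.** For $0\le j\le D$, define

$$N_j=n^{1-\theta^{D-j}},\qquad l_j=\lceil\log_2N_j\rceil+1+(D+2)(D-j).$$

Since $2s(1-\theta)=\theta$, we have $n/N_r=(N_r/N_{r+1})^{2s}$. Thus

$$\prod_{r<j}\frac n{N_r}=\Big(\frac{N_0}{N_j}\Big)^{2s}.\tag{10}$$

Given the query, let group $j$ consist of the $D+2$ functions

$$c_s2^{-ls}\,t_l\,1\{u\in Q_l(\tilde u)\},\qquad l_j\le l<l_j+D+2.$$

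Different groups use different levels, and $M=(D+1)(D+2)$. Take $B_j=\{u\in Q_{l_j}(\tilde u)\}$ and $A=B_D$. Then $P(B_j)\le1/N_j$ and $P(A)=\frac12$. For $j\ge1$, all indicators in group $j$ equal one on $B_{j-1}$.

Let $v_\emptyset$ have the single nonzero entry $\frac12$ at level $l_0$. For the half of the queries with $|\tilde t_{l_0}|\ge\frac12$, we have $\Delta\ge e^{-CD^2}N_0^{-s}$.

**The corrections.** For a chain $c$ of size $j$, form the $j\times(D+2)$ matrix $\mathbf T_c$ whose rows are the group-$j$ coordinates $t_l$ of the points $x_i^+$, $i\in S(c)$. It has full row rank almost surely. Let $\kappa_c$ be the reciprocal of its smallest singular value.

The minimum-norm solution of $\mathbf T_c\mathbf a=(\Psi_{v_{c^-}}(x_i^+))_{i\in S(c)}$ satisfies

$$\|\mathbf a\|_1\le(D+2)\kappa_c\|\Psi_{v_{c^-}}\|_\infty.$$

Dividing its entries by the amplitudes $c_s2^{-ls}$ gives a correction $\delta_c$, and

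$$\|\Psi_{v_c}\|_\infty\le\big(1+(D+2)\kappa_c\big)\|\Psi_{v_{c^-}}\|_\infty.$$

Iterating from the root gives

$$|\delta_c|\le\Big(\frac{2N_j}{N_0}\Big)^s\prod_{c'}\big(1+(D+2)\kappa_{c'}\big),\tag{11}$$

where $c'$ runs over $c$ and its ancestors other than the root.

The tree depends only on the $u$-coordinates. Given these, the factors in (11) are independent, because they use different groups. Moreover,

$$\kappa_c^2\le\operatorname{tr}\big((\mathbf T_c\mathbf T_c^\top)^{-1}\big)=\sum_i\operatorname{dist}(\text{row }i,\text{ span of the other rows})^{-2}.$$

Each of these spans has codimension at least three. The part of $[-1,1]^{D+2}$ within distance $t$ of such a span fits in a box with three sides $2t$ and all other sides $2\sqrt{D+2}$. Its probability is thus at most $(D+2)^Dt^3$. It follows that $\mathbb E\kappa_c^2\le e^{CD^2}$, so the product in (11) has second moment at most $e^{CD^3}$.

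Combining (6), (10) and (11) gives

$$\mathbb E\mathcal E\le e^{CD^3},\qquad\mathbb E\mathcal K\le e^{CD}N_0^{2s}.$$

By Lemma C.1, the conditional risk is at least $e^{-CD^3}N_0^{-2s}$ for half of the queries. Since $N_0^{-2s}=n^{-(\theta+\cdots+\theta^D)}$, this gives the second term of the theorem.

The first term follows from Proposition 5.1, which is proved independently in C.4. Lemma 3.1(i) and Theorem 3.2 give the statement about $\mathcal R_L$. ∎

### C.3 Proof of Theorem 5.4

Write $D=D_L$. The argument applies to every clipped predictor of order at most $D$. Constants may now depend on $D$.

**The tasks.** Fix $\chi\in C_c^\infty((0,1)^d)$ equal to one on $[\frac14,\frac34]^d$. For a dyadic cube $Q$ of side $h$, let $\tau_Q$ rescale $Q$ to the unit cube. Define

$$\psi_{Q,\nu}(x)=c\,h^\alpha\chi(\tau_Qx)(\tau_Qx)^\nu,\qquad|\nu|\le k.$$

We will choose dyadic lengths $h_0,\dots,h_D$ with $h_j\ge4h_{j-1}$. The task is the sum of all these functions at the chosen lengths, with independent uniform coefficients in $[-1,1]$.

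At a single length $h$, the modulus of smoothness of order $r=\lfloor\alpha\rfloor+1$ at scale $t$ is $O(ch^\alpha\min\{1,(t/h)^r\})$. The Besov norm of that part is therefore $O(c)$. For small $c$, every task belongs to $\mathcal F^\circ$ and is bounded by $\frac12$.

Let $B_j$ be the cube of side $h_j$ containing the query, and let group $j$ consist of the $\psi_{B_j,\nu}$. We always take $h_D$ small enough that $P(B_D)\le\frac12$, so a suitable set $A$ exists.

Restrict to queries with $\tau_{B_j}\tilde x\in[\frac14,\frac34)^d$ for every $j$. These conditions concern disjoint pairs of binary digits, so they hold on a set of Lebesgue measure $2^{-d(D+1)}$. They imply that $\chi\circ\tau_{B_j}=1$ on $B_{j-1}$. Let $v_\emptyset$ put coefficient $\frac12$ on $\psi_{B_0,0}$, so that $\Delta\asymp h_0^\alpha$.

**Part (i).** Here $D=1$. Take $h_0\asymp n^{-1/(2\alpha+d)}$ and $h_1\asymp1$. One point can be interpolated by a constant, so $|\delta_c|\lesssim h_0^\alpha$. By (6),

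$$\mathbb E\mathcal E\lesssim1+nh_0^{d+2\alpha}\lesssim1,\qquad\mathbb E\mathcal K\lesssim h_0^{-2\alpha}.$$

Lemma C.1 gives risk at least a constant times $h_0^{2\alpha}$. Theorem 3.2 supplies the matching upper bound.

**Part (ii).** For a chain of size $j\le D\le m$, consider the $j\times m$ matrix

$$\mathbf T=\big((\tau_{B_{j-1}}x_i^+)^\nu\big)_{i\in S(c),\,|\nu|\le k},$$

and let $\varsigma$ be its smallest singular value. The parent shift uses only groups below $j$, so $\|\Psi_{v_{c^-}}\|_\infty\lesssim h_{j-1}^\alpha$.

There is thus an interpolating polynomial with coefficients $O(h_{j-1}^\alpha/\varsigma)$ in the coordinates of $B_{j-1}$. Passing to the coordinates of $B_j$ multiplies this bound by $O((h_j/h_{j-1})^k)$. Therefore

$$|\delta_c|\lesssim\xi_j/\varsigma,\qquad\xi_j:=(h_{j-1}/h_j)^{\alpha-k}.$$

The $m$ monomials are linearly independent and $j\le m$. Hence $\det(\mathbf T\mathbf T^\top)$ is a nonzero polynomial in the rescaled points. It is also $O(\varsigma^2)$.

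For a fixed nonzero polynomial of degree at most $a\ge1$, the subset of the unit cube on which its modulus is at most $t$ has measure $O(t^{1/a})$ (Carbery and Wright, 2001). Split according to whether $\varsigma\le\sqrt{\xi_j}$. Since $\alpha>k$, we obtain a constant $b=b(\alpha,d)>0$ such that

$$\int_{[0,1]^{dj}}\min\{1,\xi_j/\varsigma\}^2\lesssim(h_{j-1}/h_j)^{db}.$$

Set $\Lambda=1+D/b$, and choose the lengths so that $nh_j^d\asymp n^{\eta_0\Lambda^j}$. Here $\eta_0>0$ is small enough that

$$\eta_0\Lambda^D<1,\qquad D\eta_0\Lambda^D\le2s(1-\eta_0).$$

All points of a chain of size $j$ lie in $B_{j-1}$, and their density is bounded. Consequently,

$$\mathbb E\mathcal E\lesssim1+\sum_{j=1}^D(nh_{j-1}^d)^D(h_{j-1}/h_j)^{db}\lesssim1,\qquad\mathbb E\mathcal K\lesssim(nh_D^d)^D\lesssim h_0^{-2\alpha}.$$

Lemma C.1 gives risk at least a constant times $h_0^{2\alpha}\asymp n^{-2s+2s\eta_0}$.

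**Part (iii).** Take $h_j^d\asymp1/N_j$, with $N_j$ as in C.2. Since $\alpha>1$, affine corrections are available.

Let $\kappa(S)$ be the reciprocal of the smallest singular value of the matrix with rows $(1,x_i^+)$, $i\in S$. At a chain $c$, there is an affine interpolant with coefficients $O(\kappa(S(c))\|\Psi_{v_{c^-}}\|_\infty)$. Removing rows cannot increase $\kappa$, so iterating along a chain of size $j$ gives

$$|\delta_c|\lesssim(h_0/h_j)^\alpha\big(1+\kappa(S(c))\big)^D.$$

Enumerate the chains as in (6), and condition on $x_{i_r}^+\in B_{r-1}$ for $r\le j$. The points are then independent. Each has density comparable to the uniform density on a cube of side at least $h_0$.

The distance from a row to the span of the other rows is at least the distance from $x_i^+$ to the linear span of the other points. That span has codimension at least $d-D+1>2D$. The distance is therefore at most $th_0$ with probability $O(t^{d-D+1})$. The trace identity in C.2 now gives

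$$\mathbb E\kappa^{2D}\lesssim h_0^{-2D}\lesssim n^{2D/d}.$$

By (6) and (10), we have $\mathbb E\mathcal E\lesssim n^{2D/d}$ and $\mathbb E\mathcal K\lesssim N_0^{2s}$. Since $\Delta\asymp N_0^{-s}$, Lemma C.1 gives risk at least a constant times $N_0^{-2s}n^{-2D/d}$. ∎

### C.4 Proofs of Proposition 5.1 and the Corollaries

**Proposition 5.1.** Use the distribution of C.2, or that of C.3 with a single length. Select a level with $N\asymp N_*$ cells, where $N/N_*$ is a sufficiently large constant. Each cell has measure $O(1/N)$ and carries a function of height $O(N^{-s})$ with a uniform coefficient $\beta$. For a constant fraction of queries, the function on the query's cell has magnitude at least a constant times $N^{-s}$ at the query.

Condition on such a query and on all other coefficients. Pair $\beta\in[-1,0]$ with $\beta+1$. By finite Fisher information, the squared Hellinger distance between the two prompt distributions is

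$$O\Big(\frac nN\min\{1,N^{-2s}/\sigma^2\}\Big).$$

Our choice of $N$ makes this small. Le Cam's two-point inequality gives risk at least a constant times $N^{-2s}\asymp\varepsilon_*^2$. ∎

**Corollary 5.3.** Put $\bar D=\log\log n/\log(1/\theta)$. If $D_L\ge\bar D$, Theorem 3.2 gives risk $O(n^{-2s})$. If $D_L\le\bar D/2$, then $\theta^{D_L}\ge(\log n)^{-1/2}$, and Theorem 5.2 gives risk at least

$$n^{-2s}\exp\Big(2s\sqrt{\log n}-O\big((\log\log n)^3\big)\Big).$$

This exceeds $n^{-2s}(\log n)^a$ for large $n$. ∎

**Corollary 5.5.** The least $L$ with $D_L\ge D$ is $\lceil\log_3(2D+1)\rceil$. Theorem 5.4(ii) at $\sigma=0$ gives the lower bound, and Theorem 4.1 gives the upper bound.

Finally, $m\ge k+1\ge\alpha$, so $m+\lfloor2\alpha/d\rfloor+1\le3(m+1)+1$. Since $D_{L+1}=3D_L+1$, the two bounds differ by at most one layer. ∎
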